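# A Short Analysis of Sequential Ranking in Universal Context Modeling

Claude

*Autonomous unpublished manuscript*

*Keywords: universal coding, tree sources, Context algorithm, ranking, model cost*

**Abstract.** A universal code pays for every parameter it learns. When several contexts share one distribution up to a relabeling of the symbols, part of this cost can be saved by encoding the rank of each symbol in a running frequency table. Weinberger and Seroussi proved that their P-Context algorithm achieves this saving: its model cost is that of the permutation-minimal tree of the source, and learning the ranks adds only $O(1/n)$ bits per symbol.

We give a short proof of their theorem, for the same algorithm and with the same error term, including the case of ergodic sources with zero probabilities. The proof rests on the fact that, once the frequency table is consistent with the true probabilities, the conditional law of the next rank is exactly the sorted probability vector, however ties are resolved. One application of Azuma's inequality then reduces the theorem to deterministic estimates.

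## 1 Introduction

Lossless compressors often transform each sample before modeling it. An image coder, for instance, subtracts a predicted value and passes the residual to a context model. Contexts that disagree about the sample may agree about the residual, and can then share their statistics. The transformation must itself be learned from the data, however, and one has to show that learning it does not use up the gain.

Weinberger and Seroussi [1] settled this question for tree sources. Their P-Context algorithm replaces each symbol by its *index*, its position in a list sorted by past frequency in a long context. The indices are then encoded with Algorithm Context [2, 3]. In simplified form, their main theorem states that the code length satisfies

$$\frac1n E_T L(x^n)\le H_n(T)+\frac{k'(\alpha-1)}{2n}\log n+O(n^{-1}). \tag{1}$$

Here $\alpha$ is the alphabet size, $H_n(T)$ is the per-symbol entropy, and $k'$ is the number of leaves left after merging siblings whose distributions agree up to a permutation.

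The proof in [1], which is the only one we know of, compares index counts with sorted symbol counts. The comparison is delicate because equiprobable symbols keep changing places in the list. It is carried out by grouping symbols into super-symbols and counting ties between groups, extending a lemma of Merhav, Feder, and Gutman [4]. The proof then uses large deviations for Markov chains, a dissection of the chain into memoryless pieces, two changes of measure, a count of type classes, and arguments imported from [3] and [5].

In this paper we compare index counts with their own conditional expectations. If the list is consistent with the true probabilities, then the symbol in position $i$, whichever it is, has the $i$-th largest probability. Exchanges among equiprobable symbols therefore affect neither the law of the next index nor its ideal code length, and there are no ties to count. We define a random time $\sigma$, with a finite third moment, after which finitely many martingales stay within $O(\sqrt{t\log t})$. The rest of the argument concerns a fixed sequence. From time $\sigma$ on, the lists are consistent. From time $\sigma^2$ on, the first $\sigma\le\sqrt t$ steps are smaller than the fluctuations already allowed for, and the correct tree is selected. The steps before $\sigma^2$ cost $O(\sigma^3)$ bits in all.

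Several ingredients are borrowed. The algorithm and both theorems are from [1], which also uses the eventual consistency of the lists. The comparison with a coder that knows the tree, and the distinction between over- and under-estimation, follow [1, 3, 5]. The estimate for that coder is due to Krichevskii and Trofimov [6]. Excluding over-estimation by typicality and a quadratic bound on divergence is familiar from the work of Csiszár and Shields [7] and Csiszár and Talata [8]. Martingale inequalities were applied to Algorithm Context by Garivier and Leonardi [9]. These last three papers treat symbol counts, without ranking. The only results we use without proof are textbook facts: Azuma's and Pinsker's inequalities, the Borel–Cantelli lemma, and Stirling's formula.

Section 2 fixes the source model, and Section 3 analyzes the ranking. Section 4 describes the algorithm and proves the two theorems, using a lemma on context selection that is proved in the Appendix.

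## 2 Tree Models and Sorted Probabilities

Let $A$ be an alphabet of $\alpha\ge2$ symbols. Logarithms are to base 2. Contexts are written with the most recent symbol first, and are identified with nodes of the $\alpha$-ary tree. We write $v\preceq u$ if $v$ is a prefix of $u$, possibly equal to it. A tree is *complete* if every internal node has $\alpha$ children.

A *tree source* $T$ consists of a complete tree of depth at most $m$ and a distribution $p(\cdot|s)$ on $A$ for each leaf, or *state*, $s$. As in [1], the data $x^n=x_1\cdots x_n$ are preceded by copies of a fixed symbol. Strings of length $m$ are called *ranking contexts*. The ranking context at time $t$ is $u_t=x_t\cdots x_{t-m+1}$, and the state $s_t$ is the leaf with $s_t\preceq u_t$. Writing $p(\cdot|u)=p(\cdot|s)$ when $s\preceq u$, we have

$$P(x^n)=\prod_{t=0}^{n-1}p(x_{t+1}|u_t),\qquad H_n(T)=-\frac1nE_T\log P(x^n). \tag{2}$$

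A sequence is *possible* if it has positive probability, and only possible sequences will be considered. Let $\delta$ be the least positive difference between two members of the set consisting of $0$ and all the $p(a|s)$. In particular, every non-zero conditional probability is at least $\delta$.

Let $\vec{\mathbf p}(u)=[p_1(u),\ldots,p_\alpha(u)]$ list the values $p(a|u)$ in non-increasing order, and let $r(u)$ be the number of non-zero entries. The *permutation-minimal tree* $T'$ is obtained from $T$ by repeating the following operation as long as it applies: if $\alpha$ sibling leaves have the same sorted vector, delete them and give that vector to their parent. Let $S'$ be the set of leaves of $T'$, let $k'=|S'|$, and let $s'_t$ be the leaf of $T'$ with $s'_t\preceq u_t$. The construction gives two properties.

**(T1)** All ranking contexts that extend a leaf $s\in S'$ have the same sorted vector. We denote it by $\vec{\mathbf p}(s)$, and its number of non-zero entries by $r(s)$.

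**(T2)** If all children of a node are leaves of $T'$, then two of them have different sorted vectors.

For *ergodicity* we require only that every possible sequence have a possible extension ending in any prescribed state. This holds when the Markov chain equivalent to $T$ is irreducible, as assumed in [1]. A ranking context is *recurrent* if every possible sequence has a possible extension ending in that context. If all conditional probabilities are positive, then $T$ is ergodic and every ranking context is recurrent. The next lemma is thus needed only for sources with zero probabilities.

**Lemma 1** *If $T$ is ergodic, then $u_t$ is recurrent for all $t\ge2m$, and every node of $T$ is a prefix of a recurrent context.*

**Proof.** Fix a possible $x^t$ with $t\ge2m$. Choose $j\in\{0,\ldots,t\}$ minimizing $j-|s_j|$, so that $s_j$ is the state that looks furthest back. Comparison with time $0$ gives $j\le|s_j|\le m$. By minimality, for $j\le\ell\le t$ the state $s_\ell$ is determined by $s_j$ and $x_{j+1}\cdots x_\ell$.

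Now extend any possible sequence until its state is $s_j$, and append $x_{j+1}\cdots x_t$. The appended symbols are emitted in the same states as in $x^t$, so the result is possible. Since $t-j\ge m$, it ends in the context $u_t$, which is therefore recurrent.

For the second claim, extend a possible sequence of length $2m$ to reach a given state. The final ranking context is recurrent and has that state as a prefix. □

## 3 Sequential Ranking for Ergodic Tree Sources

For a node $v$ with $|v|\le m$, let $n_t(v)$ be the number of times $j$, $0\le j<t$, at which $v\preceq u_j$. Let $n_t(a|v)$ count those times at which, in addition, $x_{j+1}=a$. At time $t$ the symbols are listed by decreasing count $n_t(\cdot|u_t)$, and the *index* $y_{t+1}$ is the position of $x_{t+1}$ in this list. Let $\beta_t$ be the number of symbols with $n_t(a|u_t)>0$. Two conventions for ties appear in [1].

- *Alphabetical ranking.* Ties are resolved by a fixed order on $A$.
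- *First-occurrence ranking.* Ties among symbols already seen at $u_t$ are resolved by the order in which they first appeared there. A new symbol receives the index $\beta_t+1$.

From now on $T$ is ergodic, and alphabetical ranking is used only when all conditional probabilities are positive. Under either convention,

$$y_{t+1}\le r(u_t),\qquad\text{and hence}\qquad p_{y_{t+1}}(u_t)\ge\delta . \tag{3}$$

Indeed, in the first case $r(u_t)=\alpha$. In the second, the index is at most the number of distinct symbols emitted at $u_t$ up to and including $x_{t+1}$.

Let $M_t(i|v)$ be the number of times $j<t$ with $v\preceq u_j$ and $y_{j+1}=i$. (In [1] this count is written $M'_i(x^t[v])$.) Put $\hat P_t(i|v)=M_t(i|v)/n_t(v)$, with $0/0=0$, and $\theta_t=4\sqrt{t\log t}$. The following lemma is our only probabilistic estimate.

**Lemma 2** *For every integer $t_0\ge2$ there is a random integer $\sigma\ge t_0$, with $E_T\,\sigma^3<\infty$, such that for all $t\ge\sigma$,*

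$$\bigl|\,n_t(a|u)-n_t(u)\,p(a|u)\,\bigr|\le\theta_t , \tag{4}$$

$$\Bigl|\,M_t(i|v)-\sum_{j<t:\ v\preceq u_j}\mathrm{Prob}\{y_{j+1}=i\mid x^j\}\,\Bigr|\le\theta_t , \tag{5}$$

*for every symbol $a$, index $i$, ranking context $u$, and node $v$ with $|v|\le m$.*

**Proof.** Each expression between absolute value signs is a sum of $t$ indicators, each centered by its conditional expectation given the past. It is therefore a martingale $Z_t$ with $Z_0=0$ and $|Z_{t+1}-Z_t|\le1$. For such a martingale, Azuma's inequality [10] states that $\mathrm{Prob}\{|Z_t|>\theta\}\le2e^{-\theta^2/(2t)}$. Hence the probability that one of the finitely many inequalities (4), (5) fails at time $t$ is $O(t^{-8})$.

Let $\sigma$ be the least integer, not smaller than $t_0$, from which on they all hold. It is almost surely finite by the Borel–Cantelli lemma. For $t\ge t_0$, the event $\sigma=t+1$ requires a failure at time $t$. Thus $E_T\,\sigma^3\le t_0^3+\sum_t(t+1)^3\,O(t^{-8})<\infty$. □

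We now fix an infinite sequence with $\sigma<\infty$ and argue deterministically. We never condition on $\sigma$: the quantity $\mathrm{Prob}\{y_{j+1}=i\mid x^j\}$ is simply a function of $x^j$. All constants, including those implied by $O(\cdot)$, depend only on $T$, $m$, and the parameter $\gamma$ of Section 4. Finitely many numerical inequalities will be said to hold "for large $t$." None involves the sequence or $t_0$, and we choose $t_0\ge\max\{2,2m\}$ so that they all hold for $t\ge t_0$.

**Lemma 3** *There is a constant $c>0$ such that the following hold for all $t\ge\sigma$.*

*(a) If $v$ is a prefix of a recurrent context, then $n_t(v)\ge ct$.*

*(b) We have $\beta_t=r(u_t)$, and*

$$p(x_{t+1}|u_t)=p_{y_{t+1}}(u_t),\qquad \mathrm{Prob}\{y_{t+1}=i\mid x^t\}=p_i(u_t)\quad(1\le i\le\alpha). \tag{6}$$

**Proof.** (a) Suppose that a symbol $a$ with $p(a|w)>0$ leads from the ranking context $w$ to the ranking context $w'$. By (4),

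$$n_t(w')\ge n_t(a|w)-1\ge\delta\,n_t(w)-\theta_t-1 .$$

Let $K=\alpha^m$. Some ranking context has been visited at least $t/K$ times, and any recurrent $u$ can be reached from it in fewer than $K$ such transitions. Hence $n_t(u)\ge\delta^Kt/K-K(\theta_t+1)$. With $c=\delta^K/(2K)$, this is at least $ct$ for large $t$. Finally, $n_t(v)\ge n_t(u)$ if $v\preceq u$.

(b) The context $u=u_t$ is recurrent by Lemma 1. By (4) and part (a), each frequency $n_t(a|u)/n_t(u)$ is within $\theta_t/(ct)$ of $p(a|u)$, and $\theta_t/(ct)<\delta/2$ for large $t$. By the definition of $\delta$, every symbol of positive probability has thus been seen at $u$, and $p(a|u)>p(b|u)$ implies $n_t(a|u)>n_t(b|u)$. So the true probabilities are non-increasing along the list, and the symbol in position $i\le r(u)$ has probability $p_i(u)$. This gives both identities in (6). □

Nothing in this proof requires the list to stop changing. Equiprobable symbols may trade places forever without disturbing (6), and the index frequencies converge regardless.

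**Lemma 4** *Let $s\in S'$, and let $v\succeq s$ be a prefix of a recurrent context. For all $t\ge\sigma^2$ and all $i$,*

$$|\hat P_t(i|v)-p_i(s)|\le\epsilon_t,\qquad\text{where }\ \epsilon_t=\frac5c\sqrt{\frac{\log t}{t}} . \tag{7}$$

**Proof.** The sum in (5) has $n_t(v)$ terms, all in $[0,1]$. By (6) and (T1), those with $j\ge\sigma$ equal $p_i(s)$. There are at most $\sigma\le\sqrt t$ others. Hence

$$|M_t(i|v)-n_t(v)p_i(s)|\le\theta_t+\sqrt t\le5\sqrt{t\log t}.$$

Divide by $n_t(v)\ge ct$. □

## 4 The Code Length of the Permutation-Context Algorithm

The P-Context algorithm is given the depth bound $m$ and a constant $\gamma>0$, which defines the penalty $f(t)=\log^{1+\gamma}(t+1)$. For $|v|<m$ and $b\in A$, the gain of the node $vb$ over its parent is

$$\Delta_t(vb)=\sum_{i=1}^{\alpha}M_t(i|vb)\log\frac{\hat P_t(i|vb)}{\hat P_t(i|v)}, \tag{8}$$

where terms with a zero count are omitted. The symbol $x_{t+1}$ is processed as follows.

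**Step 1.** Mark the nodes whose gain is at least $f(t)$, and let $T_t$ be the smallest complete tree containing the root and the marked nodes. The encoding node $s_t^*$ is the leaf of $T_t$ with $s_t^*\preceq u_t$.

**Step 2.** Find the index $y_{t+1}$ by alphabetical ranking, and encode it with probability

$$q_t=\frac{M_t(y_{t+1}|s_t^*)+1/2}{n_t(s_t^*)+\alpha/2}. \tag{9}$$

**Step 3.** Update the counts.

The code length is $L(x^n)=-\sum_{t=0}^{n-1}\log q_t$.

**Theorem 1** ([1, Theorem 1]) *If all conditional probabilities of the tree source $T$ are positive, then the P-Context algorithm achieves*

$$\frac1nE_TL(x^n)\le H_n(T)+\frac{k'(\alpha-1)}{2n}\log n+O(n^{-1}). \tag{10}$$

The selection rule enters the proof only through the following lemma, which is derived from Lemma 4 in Appendix A. Like the results of Section 3, it holds for both ranking conventions.

**Lemma 5** *For all $t\ge\sigma^2$:*

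*(a) $\Delta_t(vb)<f(t)$ whenever $|v|<m$, $b\in A$, and $v\succeq s$ for some $s\in S'$;*

*(b) $\sum_{b\in A}\Delta_t(zb)\ge\alpha f(t)$ whenever all children of $z$ are leaves of $T'$.*

*Consequently, $s_t^*=s'_t$.*

In [1], only a simplified selection rule is displayed, and the reader is referred to [3] for the full rule that the theorem requires. Step 1 gives an explicit rule, but our proof does not depend on its details. Conditions (a) and (b) are exactly the negations of the two error events to which the full rule is reduced in [1, Appendix A]. Moreover, every leaf of $T'$ has been visited by time $\sigma^2$, and before that time we allow $s_t^*$ to be any prefix of $u_t$.

**Proof of Theorem 1.** For $s\in S'$ put $\alpha(s)=\min\{\alpha-1,r(s)\}$. Here $\alpha(s)=\alpha-1$, but the general notation will let us reuse the proof. Consider a reference coder that knows $T'$, given by

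$$q'_t=\frac{M_t(y_{t+1}|s'_t)+1/2}{n_t(s'_t)+(\alpha(s'_t)+1)/2},\qquad L'(x^n)=-\sum_{t=0}^{n-1}\log q'_t . \tag{11}$$

We use only two properties of $q_t$, which follow from (9) and Lemma 5:

$$q_t\ge\frac1{\alpha(2t+\alpha)}\ \text{ for all }t,\qquad q_t=q'_t\ \text{ for }t\ge\sigma^2. \tag{12}$$

Since $q'_t\le1$, they give

$$L(x^n)\le L'(x^n)+\sigma^2\log\bigl(\alpha(2\sigma^2+\alpha)\bigr). \tag{13}$$

Next, we bound $L'$ by the calculation of [6]. Fix $s\in S'$ with $N=n_n(s)\ge1$, and write $\kappa=\alpha(s)+1$ and $M_i=M_n(i|s)$. By (3), the indices occurring at $s$ are at most $r(s)\le\kappa$. The product of the $q'_t$ over the visits to $s$ is therefore

$$\frac{\Gamma(\kappa/2)}{\Gamma(N+\kappa/2)}\prod_{i=1}^{\kappa}\frac{\Gamma(M_i+1/2)}{\Gamma(1/2)} .$$

By Stirling's formula, $\Gamma(M+1/2)$ is within constant factors of $(M/e)^M$ for all integers $M\ge0$, with $0^0=1$. Likewise, $\Gamma(N+\kappa/2)$ is within constant factors of $(N/e)^NN^{(\kappa-1)/2}$. The negative logarithm of the product is thus

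$$\sum_{i:\,M_i>0}M_i\log\frac N{M_i}+\frac{\alpha(s)}2\log N+O(1).$$

As divergence is non-negative, replacing $N/M_i$ by $1/p_i(s)$ cannot decrease the sum. Adding over $s$ and using (T1), we obtain

$$L'(x^n)\le-\sum_{t=0}^{n-1}\log p_{y_{t+1}}(u_t)+\sum_{s\in S'}\frac{\alpha(s)}2\log n+O(1). \tag{14}$$

Finally, $p_{y_{t+1}}(u_t)$ equals $p(x_{t+1}|u_t)$ for $t\ge\sigma$ by (6), and is at least $\delta$ for $t<\sigma$ by (3). Hence

$$-\sum_{t=0}^{n-1}\log p_{y_{t+1}}(u_t)\le-\log P(x^n)+\sigma\log\frac1\delta . \tag{15}$$

Together, (13)–(15) show that, almost surely and for all $n\ge1$,

$$L(x^n)\le-\log P(x^n)+\sum_{s\in S'}\frac{\alpha(s)}2\log n+O(\sigma^3). \tag{16}$$

Since $E_T\,\sigma^3<\infty$, taking expectations and dividing by $n$ yields (10). □

For sources with zero probabilities, [1] modifies Step 2. The modified algorithm uses first-occurrence ranking. If $\beta_t=\alpha$, it retains (9). Otherwise it assigns to $x_{t+1}$ the probability

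$$q_t=\begin{cases}\dfrac{M_t(y_{t+1}|s_t^*)+1/2}{n_t(s_t^*)+(\beta_t+1)/2}&\text{if }y_{t+1}\le\beta_t,\\[3ex] \dfrac{\sum_{i>\beta_t}M_t(i|s_t^*)+1/2}{n_t(s_t^*)+(\beta_t+1)/2}\cdot\dfrac1{\alpha-\beta_t}&\text{if }x_{t+1}\text{ is new at }u_t.\end{cases} \tag{17}$$

**Theorem 2** ([1, Theorem 2]) *For every ergodic tree source $T$, the modified P-Context algorithm achieves*

$$\frac1nE_TL(x^n)\le H_n(T)+\frac{\sum_{s\in S'}\alpha(s)}{2n}\log n+O(n^{-1}), \tag{18}$$

*where $\alpha(s)=\min\{\alpha-1,r(s)\}$.*

**Proof.** The derivation of (16) used only (T1), (3), (6), and (12), so it suffices to check (12). The lower bound on $q_t$ is immediate from (9) and (17). For $t\ge\sigma^2$, Lemma 5 gives $s_t^*=s'_t$, and Lemma 3 gives $\beta_t=r(s'_t)$. By (3), $x_{t+1}$ is then not new. Thus $q_t$ has the same numerator as $q'_t$, and its denominator is

$$n_t(s'_t)+\tfrac12\min\{\alpha,\ r(s'_t)+1\}=n_t(s'_t)+\tfrac12\bigl(\alpha(s'_t)+1\bigr).$$

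Hence $q_t=q'_t$. □

Inequality (16) says somewhat more than the two theorems. The same model cost bounds the redundancy along almost every sequence, for all $n$ at once, up to an additive random constant of finite mean.

## A Appendix: Proof of Lemma 5

For a visited node, (8) reads $\Delta_t(vb)=n_t(vb)\,D\bigl(\hat P_t(\cdot|vb)\,\|\,\hat P_t(\cdot|v)\bigr)$, where $D$ is the divergence in bits. If $Q$ and $R$ are distributions and $Q$ vanishes wherever $R$ does, then

$$\max_i\,(Q_i-R_i)^2\le D(Q\|R)\le(\log e)\sum_{i:\,R_i>0}\frac{(Q_i-R_i)^2}{R_i}. \tag{A.1}$$

The lower bound is a weak form of Pinsker's inequality [11, Lemma 11.6.1]. The upper bound follows from $\ln\xi\le\xi-1$. Let $t\ge\sigma^2$, and note that $\epsilon_t\le\delta/4$ for large $t$.

*(a) Over-estimation.* Suppose first that $vb$ is a prefix of a recurrent context. Lemma 4 applies to both $v$ and $vb$, so their empirical distributions differ by at most $2\epsilon_t$ in each entry. For $i>r(s)$, both entries vanish by (3). For $i\le r(s)$, we have $\hat P_t(i|v)\ge\delta-\epsilon_t\ge\delta/2$. By (A.1),

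$$\Delta_t(vb)\le t\,(\log e)\,\alpha\,\frac{(2\epsilon_t)^2}{\delta/2}=O(\log t).$$

If $vb$ is not a prefix of a recurrent context, then $n_t(vb)\le2m$ by Lemma 1. Every ratio in (8) is at most $t$, so $\Delta_t(vb)\le2m\log t$. Both bounds are smaller than $f(t)$ for large $t$.

*(b) Under-estimation.* By Lemma 1, every child of $z$ is a prefix of a recurrent context. By (T2), the sorted vectors of two of these children differ in some entry $i$, and the difference is at least $\delta$. By Lemma 4, the corresponding empirical probabilities differ by at least $\delta-2\epsilon_t\ge\delta/2$. One of the two children, say $zb$, therefore satisfies $|\hat P_t(i|zb)-\hat P_t(i|z)|\ge\delta/4$. By Lemma 3(a) and (A.1),

$$\Delta_t(zb)\ge ct\,\delta^2/16,$$

which is at least $\alpha f(t)$ for large $t$. The other gains are non-negative, so (b) follows.

By (a), all marked nodes belong to $T'$, and so $T_t\subseteq T'$. Conversely, every internal node of $T'$ is a prefix of some node $z$ whose children are all leaves of $T'$. By (b), one of these children is marked. Every internal node of $T'$ is therefore internal in $T_t$. Thus $T_t=T'$, and $s_t^*=s'_t$. □
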